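# Logarithmic and arbitrarily slow convergence of finite element Nash equilibria in elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dreves (2016) proved that finite element Nash equilibria of multiobjective elliptic control problems converge. We show that no order of convergence can be added to this theorem. Our examples are linear-quadratic two-player games for the Poisson equation on the unit square, discretized by linear elements on uniform dyadic meshes. Each has exactly one equilibrium and satisfies all assumptions of the convergence theorem. In the first, the players have the same tracking term, the control bounds are constant, and the state has a piecewise linear upper bound. The largest error of a discrete equilibrium is of exact order $1/|\log h|$. In the second, there is no state constraint, the players track different weighted means of the state, and all data are polynomials. Here every discrete equilibrium has an error of exact order $1/|\log h|$. With a suitable Lipschitz control bound, this error decays more slowly than any prescribed null sequence. In both examples one parameter is set to a critical value.

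**Keywords:** generalized Nash equilibrium, elliptic optimal control, finite elements, order of convergence, lower error bound

## 1. Introduction

When several agents control one elliptic equation and each pursues a separate objective, the natural solution concept is a Nash equilibrium. If they share a state constraint, it is a generalized Nash equilibrium, see Hintermüller and Surowiec (2013). Such equilibria are computed on a mesh, and one would like to know how fine the mesh has to be.

For a single player, errors of algebraic order in the mesh size $h$ are the rule. We refer to Rösch (2006) for control constraints, to Deckelnick and Hinze (2007) and Meyer (2008) for state constraints, and to Leykekhman, Meidner and Vexler (2013) for constraints at finitely many points. Fuica and Volkwein (2026) give error estimates for Pareto points. For Nash games with control constraints, the discretization error was studied by Borzì and Kanzow (2013) and Rahman and Borzì (2015). Such games reduce to one convex problem when all players observe the state on the same domain (Hintermüller, Surowiec and Kämmler, 2015). Karl and Pörner (2018) treat different observation domains, with control costs large enough to give strong monotonicity.

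The closest work to ours is Dreves (2016). Under assumptions called (H1)–(H11), which involve no monotonicity, he shows that arbitrary discrete generalized Nash equilibria converge to an equilibrium along subsequences. A related abstract convergence concept is due to Hintermüller and Stengl (2021). Dreves' theorem contains no rate. In his experiments he names the orders $h^2$ for the state and $h^{3/2}$ for the controls in the unconstrained case, observes a lower rate when constraints are active, and leaves the analysis open.

One might expect some positive order at least for linear-quadratic games with a unique equilibrium and simple data. In finite dimensions the optimality system of such a game is polyhedral, so its solution set is upper Lipschitz in the right-hand sides (Robinson, 1981). We show that this expectation fails for the discretization used by Dreves, on uniform dyadic meshes of the unit square.

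- Theorem 1 concerns the class of his numerical examples, with a piecewise linear state bound. The game has a strongly convex potential and a unique equilibrium, at which each player satisfies Slater's condition. The worst discrete equilibrium has an error of exact order $1/|\log h|$.
- Theorem 2 concerns an explicit game with polynomial data and control constraints only, in which the players observe different weighted means of the state. Every discrete equilibrium has an error of exact order $1/|\log h|$, so no choice of solver helps. Changing the control bound to a suitable Lipschitz function makes the convergence arbitrarily slow.

We know of no earlier lower bounds of this kind. It is a familiar principle that degenerate solutions are sensitive to perturbations. The point here is that piecewise polynomial data can produce a degeneracy of infinite order. Without the control bounds, each of our games would have a ray of equilibria. The adjoint state contains a logarithm, which comes from a point multiplier in the first game and from a corner in the second. At distance $\tau$ along the ray, the control bound therefore becomes active on a set of diameter $e^{-c/\tau}$. This removes the ray from the continuous game, but a mesh does not see it until $\tau$ is of order $1/|\log h|$.

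Section 2 describes the games and their discretization. Sections 3 and 4 contain the examples with and without a state constraint, and Section 5 draws conclusions.

## 2. The games and their discretization

Let $\Omega=(0,1)^2$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar product and norm of $L^2(\Omega)$. The inverse $G$ of the Dirichlet operator $-\Delta$ is bounded from $L^2$ to $H^2$ and from $L^\infty$ to $W^{1,\infty}$, see Grisvard (1985). We have $(Gv)(x)=(g_x,v)$, where the Green function $g_x>0$ differs from $-\frac1{2\pi}\log|\cdot-x|$ by a smooth function.

The control region $B_1\subset\Omega$ consists of one or two open rectangles with disjoint closures, and $B_2=\Omega\setminus\overline{B_1}$. Their characteristic functions are $\chi_1,\chi_2$. Given a Lipschitz function $\beta\ge0$, let $U^\nu_{ad}=\{u\in L^2(\Omega): |u|\le\beta\chi_\nu\}$. Player $\nu=1,2$ solves

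$$\min_{u^\nu\in U_{ad}^\nu}J^\nu(y,u^\nu)\quad\text{s.t.}\quad y=G(u^1+u^2+f),\quad y\le\psi, \tag{1}$$

where $\psi=+\infty$ is allowed. An *equilibrium* is a feasible pair in which each $u^\nu$ is optimal when the other control $u^{-\nu}$ is fixed.

We follow Dreves (2016, Section 6), with all integrals evaluated exactly. For $h=2^{-n}$, divide $\Omega$ into squares of side $h$ and cut them by parallel diagonals. Let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements and $G_h$ the Galerkin solution operator. Let $U_h^\nu$ be spanned by the nodal basis functions of the nodes in $B_\nu$. The set $U^\nu_{ad,h}$ consists of those $u_h\in U_h^\nu$ with $|u_h|\le\beta$ at the nodes. The discrete game is

$$\min_{u_h^\nu\in U_{ad,h}^\nu}J^\nu(y_h,u_h^\nu)\quad\text{s.t.}\quad y_h=G_h(u_h^1+u_h^2+f),\quad y_h\le\psi\text{ at the nodes}. \tag{2}$$

If $(\bar u^1,\bar u^2)$, with state $\bar y$, is the unique equilibrium of (1), then the *two errors* of a discrete equilibrium are
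$$\|y_h-\bar y\|\qquad\text{and}\qquad \|u_h^1-\bar u^1\|+\|u_h^2-\bar u^2\|.$$
Throughout, $h$ is sufficiently small. The constants $c,C>0$ may depend on the game, but not on $h$ or on the discrete equilibrium.

We use some standard facts, see Ciarlet (1978) and Brenner and Scott (2008). The stiffness matrix is the five-point stencil, so $v\ge0$ implies $G_hv\ge0$. Moreover,

$$\|(G-G_h)v\|+h\|(G-G_h)v\|_\infty\le Ch^2\|v\|. \tag{3}$$

Define $g_{x,h}\in V_h$ by $(G_hv)(x)=(g_{x,h},v)$. By (3) and the discrete Sobolev inequality,

$$\|g_{x,h}-g_x\|\le Ch,\qquad \|g_{x,h}\|_\infty\le C|\log h|. \tag{4}$$

Dreves' assumptions (H1)–(H9) and (H11) ask for a stable and consistent state equation, preservation of the state constraint in the limit, and continuity and weak lower semicontinuity of the objectives. They hold here because the method is conforming, $\psi$ is continuous or absent, and our objectives are convex and continuous. The remaining assumption is the following.

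**(H10)** Let $u^\nu$ be feasible against $u^{-\nu}$. Let admissible discrete controls $u_h^{-\nu}\rightharpoonup u^{-\nu}$ be given, each of which allows a feasible response. Then there are feasible responses $u_h^\nu\to u^\nu$.

From Dreves (2016, Theorem 1) we need only this consequence: *under (H1)–(H11), every sequence of discrete equilibria with $h\to0$ has a subsequence that converges weakly to an equilibrium.*

Let $P^\nu$, $P_h^\nu$ and $\pi_\nu$ be the $L^2(\Omega)$-projections onto $U_{ad}^\nu$, $U_{ad,h}^\nu$ and $U_h^\nu$, respectively. For two fixed points $a,b\in B_2$, let $\mathcal F$ be the space of functions $p=p_0+c_ag_a+c_bg_b$ with $p_0\in H^2(\Omega)$, normed by $\|p_0\|_{H^2}+|c_a|+|c_b|$. Part (b) of the next lemma follows the argument of Falk (1974). Part (c) is the usual decay argument for inverses of band matrices, cf. Demko, Moss and Smith (1984).

**Lemma 1** *Uniformly for $p,p'$ in a bounded subset of $\mathcal F$:*

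*(a) $\|\pi_\nu p-\chi_\nu p\|\le Ch^{1/2}$ and $|(\pi_\nu p-\chi_\nu p,p')|\le Ch$;*

*(b) $\|P_h^\nu p-P^\nu p\|\le Ch^{1/4}$.*

*Further, let $W$ be a positive function on the interior nodes such that $W(x')\le(1+n)^5W(x)$ whenever $|x-x'|_\infty\le nh$, $n\in\mathbb N$. Then, with an absolute constant $C$:*

*(c) if $v\in V_h$ and $|v|\le W$ at the interior nodes, then $|\pi_\nu v|\le CW$ at these nodes.*

**Proof** Let $\Sigma$ be the set of points of $\Omega$ within distance $2h$ of $\partial B_\nu$. Its area is $O(h)$, and $p,p'$ are bounded near it.

In the logarithmic terms of $p$, replace $|x-j|$ by $\max\{|x-j|,h^{1/2}\}$ for $j=a,b$. The resulting function $\tilde p$ satisfies $\|p-\tilde p\|\le Ch^{1/2}$. Since $H^2\subset C^{0,1/2}$, it oscillates by at most $Ch^{1/2}$ on each triangle, and so does its truncation to $[-\beta,\beta]$. Interpolating these two functions at the nodes in $B_\nu$ gives
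$$\operatorname{dist}(\chi_\nu p,U_h^\nu)+\operatorname{dist}(P^\nu p,U^\nu_{ad,h})\le Ch^{1/2}.$$

(a) Functions in $U_h^\nu$ vanish outside $B_\nu\cup\Sigma$. Hence $\|\pi_\nu((1-\chi_\nu)p)\|\le Ch^{1/2}$, and the first estimate follows. With $D=\pi_\nu p-\chi_\nu p$ and $D'=\pi_\nu p'-\chi_\nu p'$ we have
$$(D,p')=(D,(1-\chi_\nu)p')+((1-\chi_\nu)p,D')-(D,D').$$
The first two integrands vanish outside $\Sigma$, so all three terms are $O(h)$.

(b) Let $u=P^\nu p$ and $u_h=P_h^\nu p$. Choose $\tilde u_h\in U^\nu_{ad,h}$ within $Ch^{1/2}$ of $u$. Since $|u_h|\le\beta+Ch$, there is also $\tilde u\in U_{ad}^\nu$ within $Ch^{1/2}$ of $u_h$. The variational inequalities of the two projections give
$$\|u-u_h\|^2\le(p-u_h,u-\tilde u_h)+(p-u,u_h-\tilde u)\le Ch^{1/2}.$$

(c) Let $M$ be the mass matrix of $U_h^\nu$. Summing the element matrices shows that the spectrum of $h^{-2}M$ lies in $[1/4,1]$. Thus $h^2M^{-1}=\sum_{n\ge0}(I-h^{-2}M)^n$. The entries of the $n$-th term are at most $(3/4)^n$ in modulus and vanish for nodes with $|x-x'|_\infty>nh$. The load vector of $v$ is bounded by $Ch^2W$, and $\sum_n(3/4)^n(2n+1)^2(1+n)^5<\infty$. □

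By (b), density and nonexpansiveness, $P_h^\nu u\to u$ for every $u\in U_{ad}^\nu$. In particular, (H10) holds when there is no state constraint.

## 3. A game with a state constraint

In this section

$$J^\nu=\tfrac12\|y\|^2+\tfrac\alpha2\|u^\nu\|^2,\quad f=0,\quad\beta=1,\quad \psi(x)=L\min\{|x-a|_\infty,|x-b|_\infty\}. \tag{5}$$

For large $L$ the state constraint reduces to $y(a)\le0$ and $y(b)\le0$. We shall choose $\alpha,a,b$ and $B_1$ so that a multiplier of player 1 at $a$ is exactly balanced by a multiplier of player 2 at $b$, as long as the control bounds are ignored.

Put
$$R=(\alpha+G^2)^{-1},\qquad q_x=Rg_x,\qquad K(x,x')=(q_x,g_{x'}).$$
Then $\alpha q_x-g_x=-G^2q_x\in H^2(\Omega)$. The kernel $K$ is continuous, and $q_x(\xi)$ is jointly continuous for $x\ne\xi$. For $a\neq b$, the matrix $(K(i,j))_{i,j\in\{a,b\}}$ is symmetric and positive definite.

**Lemma 2** *There are $\alpha,m>0$ and distinct points $a,b,\xi_+,\xi_-\in\Omega$ with the following properties. The points $a$ and $b-(\frac13,\frac13)$ have dyadic rational coordinates, and $K(a,b)>0$. With*
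$$\Phi_0=q_a-\frac{K(a,b)}{K(b,b)}\,q_b,\qquad \ell(F)=F(\xi_+)+mF(\xi_-),$$
*we have $\ell(\Phi_0g_a)=0$ and $\ell(q_bg_a)<0$. For both $\Psi=\Phi_0$ and $\Psi=q_b$,*
$$\Psi(\xi_+)>0>\Psi(\xi_-),\qquad \ell(\Psi g_b)>0,\qquad\ell(\Psi)>0.$$

**Proof** For a positive function $F$ let
$$\gamma_F=\frac{F(\xi_+)\,g_a(\xi_-)}{F(\xi_-)\,g_a(\xi_+)},\qquad\text{and let}\qquad\theta=\frac{q_b(\xi_-)\,\Phi_0(\xi_+)}{q_b(\xi_+)\,\Phi_0(\xi_-)}.$$
It suffices to achieve

$$K(a,b)>0,\quad \Psi(\xi_+)>0>\Psi(\xi_-)\ \text{ for }\Psi=\Phi_0,q_b,\quad 1<\theta<\min\{\gamma_1,\gamma_{g_b}\}. \tag{6}$$

Indeed, (6) is an open condition, so we may afterwards move $a$ and $b$ to points of the required form. We then define $m>0$ by $\ell(\Phi_0g_a)=0$. With this choice $\ell(\Phi_0F)$ has the sign of $\gamma_F-1$, and $\ell(q_bF)$ has the sign of $\gamma_F-\theta$. Taking $F=g_a,g_b,1$ gives the assertions.

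Let $\alpha=\lambda^{-4}$. Expansion in eigenfunctions shows
$$\alpha GR=\operatorname{Re}(-\Delta+i\lambda^2)^{-1},\qquad GRG=-\lambda^2\operatorname{Im}(-\Delta+i\lambda^2)^{-1}.$$
The fundamental solution of $-\Delta+i\lambda^2$ in the plane is $\frac1{2\pi}(\operatorname{ker}+i\operatorname{kei})(\lambda|x|)$. The Kelvin functions $\operatorname{ker}$ and $\operatorname{kei}$ decay exponentially, $\operatorname{ker}$ changes sign at arbitrarily large arguments, and $\operatorname{kei}(0+)=-\pi/4$; see Olver et al. (2010, Chapter 10).

Write $[X]=(\frac12,\frac12)+X/\lambda$. As $\lambda\to\infty$, the method of images gives, locally uniformly for $X\ne Y$,
$$2\pi\alpha\, q_{[X]}([Y])\to\operatorname{ker}|X-Y|,\qquad 2\pi\lambda^{-2}K([X],[Y])\to-\operatorname{kei}|X-Y|.$$
In the same sense, $2\pi g_{[X]}([Y])-\log\lambda\to\text{const}-\log|X-Y|$.

Choose $0<r_0<r_1<r_2$ such that $\operatorname{ker}r_0<0$, $\operatorname{ker}>0$ on $[r_1,r_2]$, and $\operatorname{ker}'r_1>0>\operatorname{ker}'r_2$. Put
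$$a=[(-d,0)],\quad b=[(d,0)],\quad\xi_-=[(0,r_0)],\quad I=\{[(r,0)]:r_1\le r\le r_2\}.$$
Fix first a small $d>0$ and then a large $\lambda$. The three limits give the following:

- $K(a,b)>0$ and $q_b(\xi_-)<0$;
- on $I$ we have $q_b>0$, $g_a<g_b$ and $g_a<g_a(\xi_-)$;
- $q_a/q_b>1$ at the left end of $I$, and $q_a/q_b<1$ at the right end.

By reflection symmetry, $q_a=q_b$ and $g_a=g_b$ at $\xi_-$, and $K(a,a)=K(b,b)$. Positive definiteness then gives $k_0:=K(a,b)/K(b,b)\in(0,1)$. Thus $\Phi_0(\xi_-)=(1-k_0)q_b(\xi_-)<0$. For $\xi_+\in I$,
$$\theta=\frac{(q_a/q_b)(\xi_+)-k_0}{1-k_0},$$
while $\gamma_1$ and $\gamma_{g_b}$ exceed a constant larger than $1$. By the intermediate value theorem we can choose $\xi_+\in I$ with $(q_a/q_b)(\xi_+)$ larger than $1$ and as close to $1$ as we wish. Then (6) holds. □

We now define the control regions. Let $B_1=S_+\cup S_-$, where $S_+$ and $S_-$ are open squares with centres $\xi_+$ and $\xi_-$ and areas $\varepsilon$ and $m'\varepsilon$. For $i,j\in\{a,b\}$ put
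$$K^\nu_{ij}=\int_{B_\nu}q_ig_j,\qquad k=K^2_{ab}/K^2_{bb},\qquad\Phi=q_a-kq_b.$$
The superscript of $K^\nu$ always denotes the player. As $\varepsilon\to0$, uniformly for $m'$ near $m$, we have $K^2_{ij}\to K(i,j)$ and
$$\varepsilon^{-1}\int_{B_1}\Phi g_a\to(\Phi_0g_a)(\xi_+)+m'(\Phi_0g_a)(\xi_-).$$
The limit changes sign at $m'=m$. Hence we can choose $m'=m'(\varepsilon)\to m$ such that the integral vanishes. For small $\varepsilon$ this gives

$$\int_{B_1}\Phi g_a=\int_{B_2}\Phi g_b=0,\qquad K^1_{ba}<0. \tag{7}$$

By $K(a,b)>0$ and positive definiteness,

$$k,\quad K^2_{ba},\quad K^2_{bb},\quad \int_{B_2}\Phi g_a\quad\text{have positive limits as }\varepsilon\to0. \tag{8}$$

Lemma 2 also provides $\sigma\in(0,\frac14]$ such that, for all small $\varepsilon$, for $\Psi\in\{\Phi,q_b\}$ and for $j\in\{a,b\}$,

$$\begin{gathered}\Psi>0\text{ on }\overline{S_+},\qquad\Psi<0\text{ on }\overline{S_-},\qquad\int_{B_1}\Psi g_b>0,\\ (1-2\sigma)\int_{S_+}\Psi+(1+\sigma)\int_{S_-}\Psi>0,\qquad\inf_{S_+}g_j\ge(1-\sigma)\sup_{S_+}g_j.\end{gathered} \tag{9}$$

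For $t=(t_a,t_b)$ we write $t\cdot g=t_ag_a+t_bg_b$ and $|t|=|t_a|+|t_b|$. The next lemma is a logarithmic stability estimate for the optimality system. In it, $t$ and $s$ stand for the multipliers of players 1 and 2.

**Lemma 3** *There is $s_0>0$ such that for every sufficiently small $\varepsilon$ there are $\delta_0,C>0$ with the following property. Let $t,s\in\mathbb R^2_+$ with $|s|\le s_0$, and let $\eta$ be continuous with $|\eta-\alpha|\le\sigma\alpha$. Put*

$$v=\min\{\chi_1\,t\cdot g+\chi_2\,s\cdot g,\ \eta\},\qquad w_j=(q_j,v). \tag{10}$$

*Let $0<\delta\le\delta_0$. Suppose, for $j=a,b$, that $w_j\ge-\delta$, and that $w_j\le\delta$ if $t_j+s_j>0$. Then $|t|+|s|\le C/|\log\delta|$.*

**Proof** We begin with $B_2$, where the constants do not depend on $\varepsilon$. Fix small discs $D_a,D_b\subset B_2$ about $a,b$, with disjoint closures in $\Omega$, such that $\Phi\le-1$ on $D_b$. This is possible by (8), since $q_b\to+\infty$ at $b$.

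On $B_2$ we have $v=s\cdot g-e$ with $e=(s\cdot g-\eta)_+$. If $s_0$ is small, then $e$ vanishes outside the discs, and on $D_j$
$$\Big(\frac{s_j}{2\pi}\log\frac1{|x-j|}-2\alpha\Big)_+\le e\le\Big(\frac{s_j}{2\pi}\log\frac1{|x-j|}-\frac\alpha2\Big)_+.$$
The upper bound vanishes for $|x-j|\ge\exp(-\pi\alpha/s_j)$. Hence $\int_{D_j}(|\Phi|+|q_b|)e=o(s_j)$ as $s_j\to0$. The lower bound is at least $\alpha$ for $|x-j|\le\exp(-6\pi\alpha/s_j)$. Using (7) and (8), and decreasing $s_0$ if necessary, we obtain

$$\int_{B_2}\Phi v\ge cs_a+\pi\alpha\exp(-12\pi\alpha/s_b),\qquad c|s|\le\int_{B_2}q_bv\le C|s|. \tag{11}$$

The exponential is read as $0$ if $s_b=0$.

From now on the constants may depend on $\varepsilon$. Suppose that $t\cdot g>\eta$ at some point of $S_+$. By (9), $v\ge(1-2\sigma)\alpha$ on $S_+$, while $v\le(1+\sigma)\alpha$ on $S_-$. Then (9) and (11) give $w_b\ge c$ and $w_a-kw_b\ge c$. If $\delta_0<c$, both $w_j$ exceed $\delta$. This forces $t=0$, a contradiction.

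Hence $v=t\cdot g$ on $S_+$. Put $d=\int_{S_-}(t\cdot g-v)\ge0$. By (7) and (9),

$$\int_{B_1}\Phi v\ge c(t_b+d),\qquad 0\le\int_{B_1}q_bv-t_aK^1_{ba}-t_bK^1_{bb}\le Cd, \tag{12}$$

and $K^1_{bb}>0$. If $t_a=s_a=0$, then $w_b\ge c(t_b+s_b)$, so $t_b+s_b\le C\delta$ and we are done. Otherwise $w_a\le\delta$, and
$$(1+k)\delta\ge w_a-kw_b\ge c(t_b+d+s_a)+\pi\alpha\exp(-12\pi\alpha/s_b).$$
Thus $t_b+d+s_a\le C\delta$ and $s_b\le C/|\log\delta|$. Finally, $K^1_{ba}<0$ gives
$$-\delta\le w_b\le-ct_a+C(t_b+d+|s|),$$
which bounds $t_a$. □

**Theorem 1** *Consider the game (5) with $\alpha,a,b,B_1$ as above, where $\varepsilon$ is sufficiently small and $L$ is sufficiently large.*

*(a) The only equilibrium is $\bar u^1=\bar u^2=0$. At this equilibrium each player has a response with $y<\psi$ on $\overline\Omega$. The assumptions (H1)–(H11) hold.*

*(b) For all small $h=2^{-n}$, both errors of every discrete equilibrium are at most $C/|\log h|$.*

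*(c) For all small $h=2^{-n}$, there is a discrete equilibrium for which both errors are at least $c/|\log h|$.*

**Proof** We first reduce the state constraint. There is $L_0$ such that, for all $|u|\le1$, the function $Gu$ has Lipschitz constant $L_0$ with respect to $|\cdot|_\infty$. By (3), after enlarging $L_0$, the same holds for the restriction of $G_hu$ to the nodes. Let $L\ge3L_0$.

For small $h$, the point $a_h:=a$ is a node, and the node $b_h$ nearest to $b$ satisfies $|b-b_h|_\infty=h/3$. Every node $x$ satisfies $|x-b|_\infty\ge(h+|x-b_h|_\infty)/3$. For admissible controls, the state constraints in (1) and (2) are therefore equivalent to

$$y(a)\le0,\ \ y(b)\le0\qquad\text{and}\qquad y_h(a_h)\le0,\ \ y_h(b_h)\le Lh/3, \tag{13}$$

respectively. We write $g_h=(g_{a_h,h},g_{b_h,h})$. By (4) and the logarithmic form of $g_x$, its components differ from $g_a,g_b$ by $O(h|\log h|^{1/2})$ in $L^2$.

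(a) The zero controls are feasible and cost nothing, so they form an equilibrium. Against the zero control, the response $-\chi_\nu$ gives $y<\psi$ on $\overline\Omega$.

Let $(u^1,u^2)$ be any equilibrium. In the following a priori estimates the constants do not depend on $\varepsilon$. Since $\|u^1\|_{L^1}\le C\varepsilon$, the quantities $\|Gu^1\|$, $Gu^1(a)$ and $Gu^1(b)$ are $O(\varepsilon)$. So $-C_1\varepsilon\chi_2$ is a Slater point for player 2 if $C_1$ is large enough. Comparing costs gives $\|y\|+\|u^2\|\le C\varepsilon$, and hence $\|Gy\|_\infty\le C\varepsilon$.

There are multipliers $\mu^1=t$ and $\mu^2=s$ in $\mathbb R_+^2$, complementary to (13), with

$$u^\nu=P^\nu\big(-(Gy+\mu^\nu\cdot g)/\alpha\big). \tag{14}$$

For player 2 this follows from Slater's condition. For player 1, the control $-\chi_1$ is a Slater point unless $u^1=-\chi_1$ and some constraint $j$ is active. In that case (14) holds with a large $t_j$.

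On $D_a$, (14) gives $|u^2|\ge\min\{1,(c|s|-C\varepsilon)/\alpha\}$, whence $|s|\le C\varepsilon$. We now fix $\varepsilon$ so small that these estimates imply $|s|\le s_0$ and $\|Gy\|_\infty\le\sigma\alpha$. Then the upper control bound is inactive in (14). With $u=u^1+u^2$, $\eta=\alpha-Gy$ and $v$ from (10), equation (14) becomes
$$(\alpha+G^2)u=-v.$$
Thus $y(j)=-w_j$, and Lemma 3 applies with every small $\delta$. It follows that $t=s=0$, so $v=0$ and $u=0$.

It remains to verify (H10). If $u^\nu\ne-\chi_\nu$, then $(1-\vartheta)u^\nu-\vartheta\chi_\nu$ satisfies (13) strictly for $0<\vartheta<1$. The discrete states converge uniformly, so its projection onto $U^\nu_{ad,h}$ is feasible for small $h$. We let $\vartheta\to0$ slowly with $h$. If $u^\nu=-\chi_\nu$, we take the element of $U_h^\nu$ with all coefficients $-1$. It converges to $-\chi_\nu$, and by positivity of $G_h$ it is feasible whenever some response is.

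(b) Take any sequence of discrete equilibria with $h\to0$. By (a) and Dreves' theorem, $u_h^\nu\rightharpoonup0$, so $G_hu_h^\nu\to0$ uniformly. Fix $\vartheta\in(0,1)$. For small $h$, the response with all coefficients $-\vartheta$ has slack at least $c\vartheta$ in (13) and cost at most $C\vartheta^2$. Hence multipliers $\mu^1=t$ and $\mu^2=s$ exist, and minimality of the Lagrangian gives $|\mu^\nu|\le C\vartheta$. As $\vartheta$ is arbitrary, $t,s\to0$.

The discrete optimality condition is
$$u_h^\nu=P_h^\nu\big(-(G_hy_h+\mu^\nu\cdot g_h)/\alpha\big).$$
Put $u=u_h^1+u_h^2$ and $y=Gu$. By (3) and Lemma 1(b), the controls $u_h^\nu$ satisfy (14) up to $O(h^{1/4})$ in $L^2$. Since $Gy\to0$ uniformly, we obtain as in (a)
$$\|(\alpha+G^2)u+v\|\le Ch^{1/4},\qquad y_h(j_h)=-w_j+O(h^{1/4}).$$
Lemma 3 with $\delta=Ch^{1/4}$ gives $|t|+|s|\le C/|\log h|$. The same bound follows in turn for $\|v\|$, $\|u\|$, $\|y_h\|$ and $\|u_h^\nu\|$. The constant does not depend on the sequence, which proves (b).

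(c) For given $\mu^1=t$ and $\mu^2=s$ in $\mathbb R^2$, consider the linear system

$$\alpha u_h^\nu=-\pi_\nu(G_hy_h+\mu^\nu\cdot g_h),\qquad y_h=G_h(u_h^1+u_h^2). \tag{15}$$

Eliminating the controls gives an equation for $y_h$ with the operator $\alpha+G_h(\pi_1+\pi_2)G_h\ge\alpha$. So (15) has a unique solution, and its norm is at most $C(|t|+|s|)$.

Let $u=u_h^1+u_h^2$ and $p^\nu=G^2u+\mu^\nu\cdot g\in\mathcal F$. Then, in $L^2$,

$$(\alpha+G^2)u=-\sum_\nu\chi_\nu\,\mu^\nu\cdot g-\sum_\nu(\pi_\nu-\chi_\nu)p^\nu+O\big(h|\log h|^{1/2}(|t|+|s|)\big). \tag{16}$$

We test (16) with $q_j\in\mathcal F$ and use the second estimate of Lemma 1(a). This shows that
$$y_h(j_h)=-(K_h^1t+K_h^2s)_j\qquad\text{with matrices}\quad K_h^\nu=K^\nu+O(h|\log h|^{1/2}).$$

Let $e_a,e_b$ be the unit vectors of $\mathbb R^2$. By (7),
$$K^1e_a=-\kappa K^2e_b,\qquad\kappa=-K^1_{ba}/K^2_{bb}>0.$$
By (8), $\det K^2=K^2_{bb}\int_{B_2}\Phi g_a>0$. The $a$-component of $(K^2)^{-1}e_b$ is $-K^2_{ab}/\det K^2$, which is negative.

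Take $t=\tau e_a$ with $\tau=\tau_0/|\log h|$, where $\tau_0>0$ is a small constant. Determine $s$ from $K_h^1t+K_h^2s=-\frac{Lh}3e_b$, so that both discrete constraints in (13) are equalities. Since $\tau h|\log h|^{1/2}=o(h)$,
$$s=\kappa\tau e_b-\tfrac{Lh}3(K^2)^{-1}e_b+o(h).$$
Both components of $s$ are therefore positive. By (3), (4) and Lemma 1(c) with constant $W$,
$$\|u_h^\nu\|_\infty\le C(\tau+h)|\log h|<1$$
if $\tau_0$ is small. So the controls are feasible and (15) is the Karush–Kuhn–Tucker system of (2). By convexity they form a discrete equilibrium.

Finally, (16) and Lemma 1(a) give
$$u/\tau\to u_*:=-R(\chi_1g_a+\kappa\chi_2g_b)\ne0,\qquad y_h/\tau\to Gu_*\ne0$$
in $L^2$. Hence both errors are at least $c\tau$. □

Two comments describe the scope of this example.

- The zero controls also form a discrete equilibrium. It is the variational one, which minimizes the potential $\frac12\|y_h\|^2+\frac\alpha2\sum_\nu\|u_h^\nu\|^2$. The slow equilibria have different multipliers for the two players. They are triggered by the gap of order $h$ that arises because $b$ is not a node.
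- Slater's condition holds at the equilibrium, but not against every control of the opponent. Dreves (2016, Theorem 2) uses the stronger condition for the existence of discrete equilibria, which is evident here.

## 4. A game without state constraints

We now give a game in which every discrete equilibrium is slow. Let
$$B_1=(0,1)\times(0,\tfrac12),\qquad B_2=(0,1)\times(\tfrac12,1),\qquad\psi=+\infty,$$
$$\zeta_1=(1-2x_1)(1+x_2),\qquad\zeta_2=(1-2x_1)(2-x_2),\qquad f=\zeta_2-\zeta_1.$$
Put $p_\nu=G\zeta_\nu$ and $\bar y=Gf=p_2-p_1$. By odd symmetry and the strong maximum principle, $p_1$, $p_2$ and $\bar y$ have the sign of $1-2x_1$ on $B_1$. The objectives are

$$J^\nu=\tfrac12\big((\zeta_\nu,y)-z_\nu\big)^2+\tfrac\alpha2\|u^\nu\|^2,\qquad z_\nu=(\zeta_\nu,\bar y),\qquad\alpha=\int_{B_1}\bar y\,p_1>0. \tag{17}$$

Let $\rho(x)\le\frac12$ be the $|\cdot|_\infty$-distance from $x$ to the nearest corner, and put
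$$\beta_0=x_1(1-x_1)x_2(1-x_2),\qquad W=\beta_0|\log\rho|,\qquad\beta=W\,\omega(\rho).$$
We use two choices of $\omega$.

- The choice $\omega(r)=1/|\log r|$ gives the polynomial $\beta=\beta_0$.
- For a given positive null sequence $(\varepsilon_h)$, indexed by $h=2^{-n}$, we take $\omega(r)=r+\sup_h\sqrt{\varepsilon_h}\min\{1,r/h\}$. Here $0\le\omega'\le\omega/r$. Since $\beta_0\le\rho^2$ and $|\nabla\beta_0|\le C\rho$, the function $\beta$ is Lipschitz.

In both cases $\omega$ is nondecreasing, $\omega(r)\ge r$, and $\omega(0+)=0$.

For $\tau=(\tau_1,\tau_2)$ let $|\tau|=\max_\nu|\tau_\nu|$, and define
$$u^\nu(\tau)=-P^\nu(\tau_\nu p_\nu/\alpha),\qquad r_\nu(\tau)=\tau_\nu-\big(p_\nu,u^1(\tau)+u^2(\tau)\big).$$
By the optimality conditions, the equilibria are exactly the pairs $u(\tau)$ with $r(\tau)=0$. At an equilibrium, $\tau_\nu=(\zeta_\nu,y-\bar y)$.

**Lemma 4** *We have $r(\tau)\ne0$ for $\tau\ne0$. If $\beta=\beta_0$, then $|r(\tau)|\ge c\exp(-48\alpha/|\tau|)$.*

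**Proof** The functions $A_i(t)=(p_i,P^1(tp_1/\alpha))$, $i=1,2$, are odd and nondecreasing. The reflection $x_2\mapsto1-x_2$ exchanges the players, so
$$r_1=\tau_1+A_1(\tau_1)+A_2(\tau_2),\qquad r_2=\tau_2+A_1(\tau_2)+A_2(\tau_1).$$
Let $t=|\tau|$ and consider the index with $|\tau_\nu|=t$. The choice of $\alpha$ gives

$$|r(\tau)|\ge t+A_1(t)-A_2(t)=\int_{B_1}|\bar y|\,\big(t|p_1|/\alpha-\beta\big)_+. \tag{18}$$

We now use the classical logarithmic singularity at a right angle. On the quarter disc $\Omega\cap\{|x|<\frac14\}$, the function
$$\phi=\tfrac14x_1x_2\log\frac1{4|x|}$$
has zero boundary values and satisfies $-\Delta\phi=x_1x_2/|x|^2\le\frac12\le\zeta_1$. Hence $p_1\ge\phi$ there. Consequently $p_1/\beta\to\infty$ at the origin, and the integral in (18) is positive for $t>0$.

On $(0,\frac12)^2$ we have $f\ge\pi^{-2}\sin(2\pi x_1)\sin(2\pi x_2)$. By comparison, $\bar y\ge cx_1x_2$ on the quarter disc. If $\beta=\beta_0$, then $tp_1/\alpha-\beta\ge x_1x_2$ for $|x|<\frac14\exp(-8\alpha/t)$. Integrating $cx_1^2x_2^2$ over this set gives the stated bound. □

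The next lemma limits the discrete counterpart of this singularity.

**Lemma 5** *There is $C_1$ such that $|\pi_\nu G_h\zeta_\nu|\le C_1W$ at all interior nodes.*

**Proof** By positivity, $|G_h\zeta_\nu|\le2G_h1$. At the nodes, $G_h1$ solves the five-point equation with right-hand side $1$. Therefore
$$G_h1(x)=\sum_{\substack{i,j<1/h\\ i,j\text{ odd}}}\frac{c_ic_j}{\lambda_{ij}}\sin(i\pi x_1)\sin(j\pi x_2),$$
where
$$0<c_i=2h\cot\frac{i\pi h}2\le\frac4{i\pi},\qquad \lambda_{ij}=\frac4{h^2}\Big(\sin^2\frac{i\pi h}2+\sin^2\frac{j\pi h}2\Big)\ge4(i^2+j^2).$$
By symmetry we may assume $x_2\le x_1=\rho\le\frac12$. Then
$$G_h1(x)\le Cx_1x_2\sum_{i,j\ge1}\frac{\min\{1,1/(i\rho)\}}{i^2+j^2}\le Cx_1x_2\sum_{i\ge1}\frac{\min\{1,1/(i\rho)\}}i\le CW(x).$$
Between interior nodes with $|x-x'|_\infty\le nh$, each of the five factors of $W$ grows by a factor of at most $1+n$. Thus Lemma 1(c) applies. □

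**Theorem 2** *For either choice of $\omega$, the game (17) has the unique equilibrium $\bar u^1=\bar u^2=0$ with state $\bar y$, it satisfies (H1)–(H11), and its discretizations have equilibria. For all small $h=2^{-n}$ and every discrete equilibrium, the following holds.*

*(a) If $\beta=\beta_0$, then both errors lie between $c/|\log h|$ and $C/|\log h|$.*

*(b) If $\beta$ is the Lipschitz function associated with a prescribed positive null sequence $(\varepsilon_h)$, then both errors are at least $\varepsilon_h$.*

**Proof** Uniqueness follows from Lemma 4, and (H1)–(H11) were verified in Section 2. Discrete equilibria exist by Brouwer's theorem, applied to the continuous best response map.

Take a discrete equilibrium, and put $u=u_h^1+u_h^2$ and $\tau_\nu=(\zeta_\nu,y_h-\bar y)$. Then

$$u_h^\nu=-P_h^\nu(\tau_\nu G_h\zeta_\nu/\alpha),\qquad\tau_\nu=(p_\nu,u)+O(h^2). \tag{19}$$

We claim that $|\tau|>\alpha\omega(h)/C_1$. Suppose not. At the interior nodes $\rho\ge h$, so $\beta\ge W\omega(h)$. By Lemma 5 the orthogonal projection onto $U_h^\nu$ is then admissible, and
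$$u_h^\nu=-\tau_\nu\pi_\nu G_h\zeta_\nu/\alpha.$$

The function $\bar y\in H^2(\Omega)$ vanishes on $\partial B_\nu$, which consists of mesh edges. Functions in $U_h^\nu$ vanish outside $B_\nu$. Interpolation therefore gives $\|\pi_\nu\bar y-\chi_\nu\bar y\|\le Ch^2$. With (3) we obtain
$$(G_hf,\pi_\nu G_h\zeta_\nu)=\int_{B_\nu}\bar y\,p_\nu+O(h^2).$$
The integral equals $\alpha$ for $\nu=1$ and, by reflection, $-\alpha$ for $\nu=2$. Using Galerkin orthogonality,
$$\begin{aligned}\tau_2-\tau_1&=(G_hf,u)+(f,G_hf-Gf)\\&=\tau_2-\tau_1+O(h^2|\tau|)-\|\nabla(\bar y-G_hf)\|^2.\end{aligned}$$
It follows that $\|\nabla(\bar y-G_hf)\|^2\le Ch^2\omega(h)$.

On the other hand $f\neq0$, so on some disc one of the derivatives $\partial_i^2\bar y$ is bounded away from zero. Since $\partial_iG_hf$ is piecewise constant, each triangle in this disc contributes at least $ch^4$ to $\|\nabla(\bar y-G_hf)\|^2$. The sum is at least $ch^2$. As $\omega(h)\to0$, this is a contradiction, and the claim is proved.

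By the definition of $\tau$ we get $\|y_h-\bar y\|\ge c\omega(h)$. By (19) and $\omega(h)\ge h$, also $\|u\|\ge c\omega(h)$. This proves the lower bound in (a). It also proves (b), because there $\omega(h)\ge\sqrt{\varepsilon_h}$.

For the upper bound in (a), note that $\tau$ is bounded because the controls are. By (19), (3) and Lemma 1(b), we have $\|u_h^\nu-u^\nu(\tau)\|\le Ch^{1/4}$, and so $|r(\tau)|\le Ch^{1/4}$. Lemma 4 gives $|\tau|\le C/|\log h|$. Finally, $\|u_h^\nu\|\le C|\tau|$ and $\|y_h-\bar y\|\le C(|\tau|+h^2)$. □

The value of $\alpha$ is essential. If it is replaced by any $\alpha'>\alpha$, the argument for (18) gives $|r(\tau)|\ge(1-\alpha/\alpha')|\tau|$. The last paragraph of the proof then bounds both errors by $Ch^{1/4}$.

## 5. Conclusion

The convergence theorem of Dreves (2016) admits no rate, even for linear-quadratic two-player games with a unique equilibrium. Piecewise polynomial data do not restore an algebraic order: in the games of Theorems 1 and 2(a), the worst error on uniform dyadic meshes is of exact order $1/|\log h|$. Guaranteeing an accuracy $\epsilon$ then takes $\exp(c/\epsilon)$ unknowns. By Theorem 1, an algebraic estimate for all generalized equilibria does not follow even from a strongly convex potential together with Slater's condition at the equilibrium.

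Both examples rely on a critical parameter, and we make no claim about generic data or adapted meshes. We leave open whether piecewise polynomial data can lead to convergence slower than $1/|\log h|$.

## References

Borzì, A. and Kanzow, C. (2013) Formulation and numerical solution of Nash equilibrium multiobjective elliptic control problems. *SIAM J. Control Optim.* **51**, 718–744.

Brenner, S.C. and Scott, L.R. (2008) *The Mathematical Theory of Finite Element Methods.* Springer, New York, 3rd edition.

Ciarlet, P.G. (1978) *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam.

Deckelnick, K. and Hinze, M. (2007) Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.* **45**, 1937–1953.

Demko, S., Moss, W.F. and Smith, P.W. (1984) Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

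Dreves, A. (2016) A Nash equilibrium approach for multiobjective optimal control problems with elliptic partial differential equations. *Control Cybernet.* **45** (4).

Falk, R.S. (1974) Error estimates for the approximation of a class of variational inequalities. *Math. Comp.* **28**, 963–971.

Fuica, F. and Volkwein, S. (2026) Error estimates for a multiobjective optimal control of a pointwise tracking problem. *ESAIM Control Optim. Calc. Var.* **32**, article 44.

Grisvard, P. (1985) *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.

Hintermüller, M. and Stengl, S.-M. (2021) A generalized Γ-convergence concept for a type of equilibrium problems. WIAS Preprint 2879.

Hintermüller, M. and Surowiec, T. (2013) A PDE-constrained generalized Nash equilibrium problem with pointwise control and state constraints. *Pac. J. Optim.* **9**, 251–273.

Hintermüller, M., Surowiec, T. and Kämmler, A. (2015) Generalized Nash equilibrium problems in Banach spaces: Theory, Nikaido–Isoda-based path-following methods, and applications. *SIAM J. Optim.* **25**, 1826–1856.

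Karl, V. and Pörner, F. (2018) On non-reducible multi-player control problems and their numerical computation. arXiv:1805.03009.

Leykekhman, D., Meidner, D. and Vexler, B. (2013) Optimal error estimates for finite element discretization of elliptic optimal control problems with finitely many pointwise state constraints. *Comput. Optim. Appl.* **55**, 769–802.

Meyer, C. (2008) Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. *Control Cybernet.* **37**, 51–83.

Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W., eds. (2010) *NIST Handbook of Mathematical Functions.* Cambridge University Press.

Rahman, M.T. and Borzì, A. (2015) A FEM-multigrid scheme for elliptic Nash-equilibrium multiobjective optimal control problems. *Numer. Math. Theory Methods Appl.* **8**, 253–282.

Robinson, S.M. (1981) Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* **14**, 206–214.

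Rösch, A. (2006) Error estimates for linear-quadratic control problems with control constraints. *Optim. Methods Softw.* **21**, 121–134.
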